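\documentclass[conference,letterpaper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\mmse}{\mathrm{mmse}}

\begin{document}
\title{Rank-one matrix and tensor estimation with independent priors on spheres: the worst case for the replica-symmetric formula}
\author{Claude}
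\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The outer product of two independent random unit vectors is observed in Gaussian noise.
The replica-symmetric formula expresses its mutual information through the information curves of two linear channels, one for each factor. It is known to be exact when the free entropy concentrates.
We drop this hypothesis.
Up to an error that is sublinear in the signal energy and independent of the dimensions, the mutual information lies between a convolution of the two curves and the replica-symmetric formula.
Every value in this interval is approached when the dimensions are large multiples of the signal energy.
To the same accuracy, the mutual information is at least $3/4$ of the formula, and this constant is optimal.
For rank-one tensors with independent unit factors, the best constant valid at all orders is $1-e^{-\gamma}/2\approx0.7193$, where $\gamma$ is Euler's constant.
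\end{abstract}

\section{Introduction}\label{sec:intro}
Recovering a rank-one matrix $\bU\bV^{\rm T}$ from Gaussian noise is a basic model of principal component analysis.
Its information-theoretic limits are usually obtained from the replica-symmetric formula, whose only inputs are the mutual informations of two \textit{linear} channels, one observing $\bU$ and the other $\bV$.
For vectors with independent and identically distributed entries, the formula was proved in \cite{Miolane,BMM}.
Luneau, Macris and Barbier \cite{LMB} asked whether it survives when the entries are dependent. They showed that it does if $\bU$ and $\bV$ are uniform on spheres.

General priors have been treated under a hypothesis of self-averaging.
Aubin et al.\ \cite{Aubin} allow structured priors whose free entropy concentrates.
Chen \cite{Chen} allows any bounded priors in the nonsymmetric problem and bounds the error of the formula in terms of the fluctuations of the free entropy.
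The formulas for finite-rank tensors of Chen, Mourrat and Xia \cite{CMX} and of Rossetti and Reeves \cite{RR} also assume that these fluctuations vanish.
The hypothesis excludes, for instance, a signal drawn from one of two populations of different complexity, and it is no surprise that the formula can then fail.
These works leave a quantitative question open: \textit{how much do the linear channels say about the matrix channel if nothing is assumed about concentration?}

We answer this question for independent factors with arbitrary priors on spheres.
The minimum mean square error (MMSE) of a unit vector, as a function of the signal-to-noise ratio (SNR), is the survival function of a random variable that we call its \textit{threshold}.
Our main result is a lower bound on the mutual information of a product in terms of the \textit{sum of the independent thresholds} of its factors.
We show that this bound cannot be improved for any choice of curves, that the replica-symmetric formula remains an upper bound, and that all values in between occur.
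We then find the largest possible gap.
For matrices, the truth can be as low as $3/4$ of the formula and no lower.
For tensors of unrestricted order the constant is $1-e^{-\gamma}/2$, and the extremal object is the Dickman distribution.
We are not aware of an earlier version of the lower bound or of these constants.

Section~\ref{sec:results} contains the definitions and the statements.
Section~\ref{sec:proof} proves the lower bound, and Section~\ref{sec:conclusion} discusses consequences and limitations.
The other proofs are in the appendices.

\section{Problem setting and main results}\label{sec:results}
Let $k\geq2$ and let $\bX_1,\dots,\bX_k$ be independent random unit vectors in $\R^{d_1},\dots,\R^{d_k}$, with arbitrary laws. For $t>0$ we observe
\begin{equation}\label{eq:model}
\bY=\sqrt{2t}\;\bX_1\otimes\cdots\otimes\bX_k+\bZ\;,
\end{equation}
where $\bZ$ has independent standard Gaussian entries. We study
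\begin{equation*}
\cI\triangleq\frac{I(\bX_1,\dots,\bX_k;\bY)}{t}\in[0,1]\;.
\end{equation*}
In \cite{LMB} the observation is $\sqrt{\lambda/n}\,\bU\bV^{\rm T}+\bZ$, where $\bU\in\R^{n_u}$ and $\bV\in\R^{n_v}$ have squared norms $\rho_un_u$ and $\rho_vn_v$, and $(n_u/n,n_v/n)\to(\alpha_u,\alpha_v)$. This is \eqref{eq:model} with
\begin{equation}\label{eq:regime}
k=2\;,\qquad(d_1,d_2)=(n_u,n_v)\;,\qquad t=\frac{\lambda\rho_u\rho_vn_un_v}{2n}\;.
\end{equation}
We call \eqref{eq:regime} the \textit{proportional regime}. In it, $t$ grows linearly with $n$.

\subsection{Two functionals of the linear channels}
For a random unit vector $\bX$, let $I_\bX(r)\triangleq I(\bX;\sqrt{2r}\,\bX+\bZ)$.
By the I-MMSE relation \cite{GSV}, $I'_\bX(r)$ equals the MMSE of this channel, which we denote $\mmse_\bX(r)$.
It is continuous, nonincreasing and lies in $[0,1]$.
The \textit{threshold} of $\bX$ is a nonnegative random variable $T_\bX$ with $\mathbb{P}(T_\bX>r)=\mmse_\bX(r)$ for all $r\geq0$. Hence
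\begin{equation}\label{eq:psi}
I_\bX(r)=\E\min(r,T_\bX)\;,\qquad\psi_\bX(r)\triangleq r-I_\bX(r)=\E(r-T_\bX)_+\;.
\end{equation}
Thresholds are auxiliary variables, always taken independent of each other and of everything else.

Let $\mu=(\mu_1,\dots,\mu_k)$ be probability laws on $[0,1]$, let $H_i\sim\mu_i$ be independent, and let $h_i:(0,1]\to[0,1]$ be the quantile function of $\mu_i$. For $x,q\in[0,1]$ set
\begin{equation*}
c_i(x)\triangleq\E\min(x,H_i)\;,\qquad R_i(q)\triangleq\int_0^qh_i(p)\,dp\;.
\end{equation*}
Writing $\E(x-H_i)_+=\int_0^1(x-h_i(p))_+\,dp$ gives the duality
\begin{equation}\label{eq:dual}
R_i(q)=\max_{x\in[0,1]}\{c_i(x)-(1-q)x\}\;,\qquad\E(x-H_i)_+=\max_{q\in[0,1]}\{qx-R_i(q)\}\;,
\end{equation}
where the second identity holds for all real $x$. Our two functionals are
\begin{equation}\label{eq:LJ}
\cL(\mu)\triangleq\E\min\Big(1,\sum_{i=1}^kH_i\Big)\;,\qquad
\cJ(\mu)\triangleq\min_{q\in[0,1]^k}\Big\{1-\prod_{i=1}^kq_i+\sum_{i=1}^kR_i(q_i)\Big\}\;.
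\end{equation}
We always have $\cL(\mu)\leq\cJ(\mu)$. Indeed, if $H_i=h_i(W_i)$ with $W_i$ independent and uniform, then $\min(1,\sum_iH_i)\leq\mathbf{1}\{\exists i:W_i>q_i\}+\sum_iH_i\mathbf{1}\{W_i\leq q_i\}$.

For the model \eqref{eq:model} we take $H_i=\min(1,T_{\bX_i}/t)$ and write simply $\cL$ and $\cJ$.
Then $c_i(x)=I_{\bX_i}(tx)/t$ is the \textit{information curve} of the $i$-th factor.
The functional $\cJ$ is the replica-symmetric formula. By \eqref{eq:dual} it is $1$-Lipschitz in each curve for the uniform norm, and for $k=2$ it reads
\begin{equation}\label{eq:RS}
\cJ=\min_{a\in[0,1]}\max_{b\in[0,1]}\big\{(1-a)(1-b)+c_1(b)+c_2(a)\big\}\;.
\end{equation}
For uniform priors in the proportional regime, $t\cJ/n$ converges to the formula of \cite[Theorem 1]{LMB}, with $m_u=\rho_ua$ and $m_v=\rho_vb$.

\subsection{The range of the mutual information}
Our main theorem is the following inequality.
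\begin{theorem}\label{thm:lower}
For all independent random unit vectors $\bX_1,\dots,\bX_k$, in any dimensions, and all $t>0$,
\begin{equation*}
\cI\geq\cL-5(k-1)\,t^{-1/4}\;.
\end{equation*}
\end{theorem}
For matrices this is the convolution inequality
\begin{equation*}
I(\bX_1,\bX_2;\bY)\geq t-\int_0^t\big(1-\mmse_{\bX_1}(r)\big)\big(1-\mmse_{\bX_2}(t-r)\big)\,dr-5t^{3/4}\;.
\end{equation*}

For symmetric matrices, a bound in the other direction comes from an interpolation whose remainder is a square \cite{KXZ}.
The remainder has no sign in the nonsymmetric problem, but the bound still holds without concentration. We prove this in Appendix~\ref{app:upper}.
\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, under the hypotheses of Theorem~\ref{thm:lower},
\begin{equation*}
\cI\leq\cJ+C(k-1)\,t^{-1/80}\;.
\end{equation*}
\end{theorem}

To leading order, nothing more can be deduced from the curves alone. The following examples are constructed in Appendix~\ref{app:examples}.
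\begin{theorem}\label{thm:range}
Let $\mu_1,\dots,\mu_k$ be any laws on $[0,1]$, let $v\in[\cL(\mu),\cJ(\mu)]$ and let $\varepsilon>0$.
There is $D$ such that, for all $t\geq D$ and all $d_1,\dots,d_k\geq Dt$, there exist independent random unit vectors $\bX_i\in\R^{d_i}$ with
\begin{equation*}
\max_i\sup_{x\in[0,1]}\Big|\frac{I_{\bX_i}(tx)}{t}-\int\min(x,y)\,\mu_i(dy)\Big|\leq\varepsilon\qquad\text{and}\qquad|\cI-v|\leq\varepsilon\;.
\end{equation*}
\end{theorem}

\subsection{Sharp constants}
It remains to compare the two functionals, which we do in Appendix~\ref{app:constants}.
\begin{theorem}\label{thm:constants}
\textup{(a)} If $k=2$, then $\cL(\mu)\geq\cJ(\mu)-\cJ(\mu)^2/4\geq\frac34\cJ(\mu)$ for all $\mu$. For each $j\in[0,1]$ there is $\mu$ with $\cJ(\mu)=j$ and $\cL(\mu)=j-j^2/4$.

\textup{(b)} For all $k$ and all $\mu$, we have $\cL(\mu)\geq(1-e^{-\gamma}/2)\,\cJ(\mu)$. There are $k$-tuples $\mu^{(k)}$ with $\cJ(\mu^{(k)})=1$ and $\cL(\mu^{(k)})\to1-e^{-\gamma}/2$ as $k\to\infty$.
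\end{theorem}
Together, the four theorems describe how far the formula can fail.
\begin{corollary}\label{cor}
Consider sequences of models \eqref{eq:model} with independent unit factors, $k$ fixed, $t\to\infty$ and arbitrary dimensions.
For $k=2$, the set of possible limits of $(\cJ,\cI)$ is exactly
\begin{equation*}
\big\{(j,v):\ 0\leq j\leq1,\ \ j-j^2/4\leq v\leq j\big\}\;.
\end{equation*}
For every $k$, all limits satisfy $(1-e^{-\gamma}/2)\,j\leq v\leq j$. No larger constant on the left is valid for all $k$.
\end{corollary}

The matrix example with ratio $3/4$ is simple.
The first factor is a known vector with probability $1/2$; otherwise it is uniform among about $e^t$ nearly orthogonal vectors.
The second is uniform among about $e^{t/2}$ nearly orthogonal vectors.
The observation carries about $t/2$ nats in the first case and $t$ nats in the second, so $\cI\approx3/4$.
The formula sees only an average overlap of $1/2$ for the first factor. This places the second factor exactly at its decoding threshold and gives $\cJ\approx1$.

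The constant $3/4$ is also optimal within the proportional regime.
There $n_u/t$ and $n_v/t$ are of order $1/\lambda$, so Theorem~\ref{thm:range} applies when $\lambda$ is small and $n$ is large.
Thus for fixed $\alpha_u,\alpha_v,\rho_u,\rho_v$ and $\varepsilon>0$, every small enough $\lambda$ admits priors with $\cJ\geq1-\varepsilon$ and $\cI\leq3/4+\varepsilon$ for all large $n$.
Some positive gap occurs at every value of the hyperparameters, as shown at the end of Appendix~\ref{app:examples}.

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:proof}
We interpolate between the matrix channel and two linear channels, as in the adaptive interpolation method \cite{BM,LMB}.
Our path, however, is random. It is driven by the posterior mean of the first factor given its linear channel alone.
With this choice the remainder has a sign, up to terms controlled by posterior covariances, and the overlaps need not concentrate.

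\subsection{Three Gaussian channels}
Let $\xi_0,\xi_1,\xi_2$ be unit vectors that are functions of a signal with prior $P$.
Observe $Y_i(s)=\sqrt2\,s\,\xi_i+B_i(s)$, where the $B_i$ are independent standard Brownian motions.
For $\theta\in[0,\infty)^3$, let $\cF_\theta$ be generated by the $Y_i(s)$ with $s\leq\theta_i$, and let $G(\theta)=G(\theta;P)$ be the mutual information between the signal and $\cF_\theta$. Define
\begin{gather*}
m_i(\theta)\triangleq\E[\xi_i|\cF_\theta]\;,\qquad Q_i(\theta)\triangleq\|m_i(\theta)\|^2\;,\qquad\kappa_{ij}(\theta)\triangleq\E\,\|\Cov(\xi_i,\xi_j|\cF_\theta)\|_F^2\;,\\
\ell(\theta)\triangleq\ln\int\exp\Big(\sum_{i=0}^2\big(\sqrt2\,\xi_i\cdot Y_i(\theta_i)-\theta_i\big)\Big)\,dP\;.
\end{gather*}
Both $Q_i$ and $\kappa_{ij}$ are continuous in $\theta$ and lie in $[0,1]$.
We use the following standard identities, valid for every prior (see \cite{GSV,PP} or \cite[Section 2]{CMX}):
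\begin{equation}\label{eq:deriv}
\E\,\ell(\theta)=\theta_0+\theta_1+\theta_2-G(\theta)\;,\qquad\partial_iG=1-\E Q_i\;,\qquad\partial_i\partial_jG=-2\kappa_{ij}\;.
\end{equation}
Let $e_0,e_1,e_2$ be the coordinate vectors of $\R^3$.
Part (a) of the next lemma is the usual covariance estimate of stochastic localization \cite{Eldan,EAM}.
\begin{lemma}\label{lem:basic}
For every prior and all $\theta\leq\theta'$ (coordinatewise):
\begin{itemize}
\item[(a)] $\int_0^\infty\kappa_{ij}(\theta+se_j)\,ds\leq1/2$;
\item[(b)] $\E\,(Q_i(\theta)-Q_i(\theta'))_+\leq2\kappa_{ii}(\theta)^{1/4}$;
\item[(c)] if $\xi_0=\xi_1\otimes\xi_2$, then $\E\,|Q_0(\theta)-Q_1(\theta)Q_2(\theta)|\leq2\kappa_{12}(\theta)^{1/2}$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Part (a) holds because $2\kappa_{ij}=\partial_j\E Q_i$ and $Q_i\in[0,1]$.

For (b), write $m=m_i(\theta)$, $m'=m_i(\theta')$ and $\Sigma=\Cov(\xi_i|\cF_\theta)$. Then
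\begin{equation*}
\|m\|^2-\|m'\|^2\leq-2m\cdot(m'-m)=-2\,\E[m\cdot(\xi_i-m)|\cF_{\theta'}]\;,
\end{equation*}
and $\E|m\cdot(\xi_i-m)|\leq\E(m^{\rm T}\Sigma m)^{1/2}\leq\E\|\Sigma\|_F^{1/2}\leq\kappa_{ii}(\theta)^{1/4}$.

For (c), the vectors $m_0$ and $m_1\otimes m_2$ have norm at most one, and their difference is $\Cov(\xi_1,\xi_2|\cF_\theta)$.
\end{IEEEproof}

\subsection{Interpolation along a random path}
From now on $\bU$ and $\bV$ are independent \textit{unit} vectors with laws $P_u$ and $P_v$, and $(\xi_0,\xi_1,\xi_2)=(\bU\otimes\bV,\bU,\bV)$. Set
\begin{equation*}
A_t\triangleq\int_0^tQ_1(\tau e_1)\,d\tau\;.
\end{equation*}
This random variable depends only on the linear channel of $\bU$, and $\E A_t=\psi_\bU(t)$ by \eqref{eq:deriv}.
\begin{proposition}\label{prop:path}
For all $t>0$, we have $I_{\bU\otimes\bV}(t)\geq I_\bU(t)+\E\,I_\bV(A_t)-5t^{3/4}$.
\end{proposition}
\begin{IEEEproof}
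Since $I_\bU(t)+\E I_\bV(A_t)\leq I_\bU(t)+\E A_t=t$, we may assume $t\geq1$.
Let $\eta=t^{2/3}$ and $\epsilon\in[0,\eta]$.
Fix an integer $M$, and put $\delta=t/M$ and $\tau_j=j\delta$.
Let $\pi_j$ be the conditional law of $\bU$ given $\cF_{\tau_je_1}$. Define
\begin{equation*}
a_j\triangleq Q_1(\tau_je_1)\;,\qquad\theta^j\triangleq\Big(t-\tau_j,\ 0,\ \epsilon+\delta\sum_{l<j}a_l\Big)\;,\qquad
\Phi_j\triangleq I_\bU(\tau_j)+\E\,G(\theta^j;\pi_j\otimes P_v)\;.
\end{equation*}
At the two ends of the path,
\begin{equation}\label{eq:ends}
\Phi_0\leq I_{\bU\otimes\bV}(t)+\eta\;,\qquad\Phi_M\geq I_\bU(t)+\E\,I_\bV\Big(\delta\sum_{l<M}a_l\Big)\;.
\end{equation}

Both $\theta^j$ and $\theta^{j+1}$ are $\cF_{\tau_je_1}$-measurable.
Condition on this $\sigma$-field and apply the chain rule, revealing first the increment of $Y_1$ on $[\tau_j,\tau_{j+1}]$.
This increment turns the prior $\pi_j\otimes P_v$ into $\pi_{j+1}\otimes P_v$, and on average it carries $I_\bU(\tau_{j+1})-I_\bU(\tau_j)$ nats. Therefore
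\begin{equation*}
\Phi_{j+1}=I_\bU(\tau_j)+\E\,G\big(\theta^j+\delta(-1,1,a_j);\pi_j\otimes P_v\big)\;.
\end{equation*}
Let $\widetilde Q_i$ denote $Q_i(\theta^j)$ in the model with prior $\pi_j\otimes P_v$.
The second derivatives of $G$ are at most $2$ in absolute value, whatever the prior. Taylor's formula and \eqref{eq:deriv} give
\begin{align}
\Phi_{j+1}-\Phi_j&\leq\delta\,\E\big[\widetilde Q_0-\widetilde Q_1+a_j(1-\widetilde Q_2)\big]+9\delta^2\nonumber\\
&=\delta\,\E\big[\widetilde Q_0-\widetilde Q_1\widetilde Q_2\big]+\delta\,\E\big[(a_j-\widetilde Q_1)(1-\widetilde Q_2)\big]+9\delta^2\;.\label{eq:sumrule}
\end{align}

We bound both expectations by applying Lemma~\ref{lem:basic} to the prior $\pi_j\otimes P_v$.
Neither $\pi_j$ nor the $a_l$ depend on $\epsilon$. By parts (c) and (a) and Jensen's inequality, the first expectation has average at most $\sqrt{2/\eta}$ over $\epsilon\in[0,\eta]$.
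Next, $a_j$ is the value of $Q_1$ at $\theta=0$ for this prior, and $0\leq1-\widetilde Q_2\leq1$. By part (b), the second expectation is at most
\begin{equation*}
2\,\E\,\|\Cov(\bU|\cF_{\tau_je_1})\|_F^{1/2}\leq2\kappa_{11}(\tau_je_1)^{1/4}\;,
\end{equation*}
where $\kappa_{11}$ refers to the original prior $P_u\otimes P_v$.

Sum \eqref{eq:sumrule} over $j$, use \eqref{eq:ends}, average over $\epsilon$ and let $M\to\infty$. The Riemann sums converge because their integrands are continuous and bounded. We obtain
\begin{equation*}
I_\bU(t)+\E I_\bV(A_t)-I_{\bU\otimes\bV}(t)\leq\eta+t\sqrt{2/\eta}+2\int_0^t\kappa_{11}(\tau e_1)^{1/4}\,d\tau\;.
\end{equation*}
The integral is at most $t^{3/4}$ by H\"older's inequality and Lemma~\ref{lem:basic}(a).
The right-hand side is thus at most $(1+\sqrt2)t^{2/3}+2t^{3/4}\leq5t^{3/4}$.
\end{IEEEproof}

\subsection{From the random path to the thresholds}
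We have $I_\bU(t)=t-\E A_t$ and $\E I_\bV(A_t)=\E A_t-\E(A_t-T_\bV)_+$. Proposition~\ref{prop:path} therefore says that
\begin{equation*}
\psi_{\bU\otimes\bV}(t)\leq\E(A_t-T_\bV)_++5t^{3/4}\;.
\end{equation*}
Since $Q_1\leq1$, we have $(A_t-x)_+\leq A_{t-x}$ for $x\in[0,t]$. Hence $\E(A_t-x)_+\leq\E(t-x-T_\bU)_+$ by \eqref{eq:psi}. For $x>t$ both sides vanish. Taking $x=T_\bV$ gives
\begin{equation}\label{eq:two}
\psi_{\bU\otimes\bV}(t)\leq\E(t-T_\bU-T_\bV)_++5t^{3/4}=\E\,\psi_\bV\big((t-T_\bU)_+\big)+5t^{3/4}\;.
\end{equation}
Apply \eqref{eq:two} with $\bU=\bX_1$ and $\bV=\bX_2\otimes\cdots\otimes\bX_k$. The error is increasing in $t$, so induction on $k$ yields
\begin{equation*}
\psi_{\bX_1\otimes\cdots\otimes\bX_k}(t)\leq\E\Big(t-\sum_iT_{\bX_i}\Big)_++5(k-1)t^{3/4}\;.
\end{equation*}
The left-hand side is $t(1-\cI)$ and the expectation on the right is $t(1-\cL)$. This proves Theorem~\ref{thm:lower}.
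\hfill\IEEEQEDclosed

\section{Conclusion}\label{sec:conclusion}
For independent priors on spheres, the linear channels determine an interval for the mutual information, and the replica-symmetric formula is its upper end.
Since the same curves are compatible with both ends, no other functional of the curves can replace the formula for all priors.
In particular, the curves do not determine the phase transition.
For the limiting curves of uniform vectors, $\cJ=1$ below the critical SNR $\lambda_{\rm IT}$ of \cite{LMB}.
Yet $\cL<1$ at every SNR, because the two thresholds have positive density near zero.
By Theorem~\ref{thm:range}, priors with almost the same curves, in larger dimensions, have $\cI$ bounded away from one at any given $\lambda<\lambda_{\rm IT}$.

Three questions remain open.
We have not optimized the exponents in Theorems~\ref{thm:lower} and~\ref{thm:upper}.
We have not found the best constant for each fixed order $k\geq3$.
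Finally, our extremal priors use dimensions that are large multiples of $t$, so we do not know the best constant in the proportional regime when all the hyperparameters, including $\lambda$, are prescribed.

\appendices
\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
We keep the notation of Section~\ref{sec:proof}, and $C$ denotes absolute constants.
\begin{proposition}\label{prop:upper}
For independent random unit vectors $\bU,\bV$, all $t>0$ and all $b\in[0,1]$,
\begin{equation*}
\psi_{\bU\otimes\bV}(t)\geq\psi_\bU(tb)+\min_{a\in[0,1]}\{\psi_\bV(ta)-tab\}-Ct^{79/80}\;.
\end{equation*}
\end{proposition}
To deduce the theorem, fix $t$ and put $\psi^*_\bX(q)\triangleq\max_{0\leq r\leq t}\{qr-\psi_\bX(r)\}$. By \eqref{eq:dual}, $\psi^*_{\bX_i}=tR_i$.
For $r\leq t$ and $a,b\in[0,1]$, the proposition at SNR $r$ gives $\psi_{\bU\otimes\bV}(r)\geq rab-\psi_\bU^*(a)-\psi^*_\bV(b)-Ct^{79/80}$. That is,
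\begin{equation*}
\psi^*_{\bU\otimes\bV}(ab)\leq\psi^*_\bU(a)+\psi^*_\bV(b)+Ct^{79/80}\;.
\end{equation*}
Iterating, we find $t\prod_iq_i-t(1-\cI)\leq t\sum_iR_i(q_i)+C(k-1)t^{79/80}$ for all $q\in[0,1]^k$. This is Theorem~\ref{thm:upper}.

We prove the proposition by following the first interpolation path of \cite{LMB} on a grid, separately for each realization of the signal and the noise.
As in \cite{Reeves}, the paths preserve the order of their starting points.

\subsection{Inequalities for each realization}
The case $t<1$ is trivial. For $t\geq1$ let $K=\lfloor t^{1/80}\rfloor$ and $\delta=t/K^3\geq1$.
Let $\zeta$ be uniform on $[0,\delta]^3$ and independent of the signal and the noise.
For $z\in\cG\triangleq\{0,\dots,2K^3\}^3$ and integers $0\leq N\leq2K^3$, define
\begin{equation*}
\theta(z)\triangleq\zeta+\delta z\;,\quad g(z)\triangleq\frac{\ell(\theta(z))}{\delta}\;,\qquad
\vartheta_i(N)\triangleq(\zeta_i+\delta N)e_i\;,\quad g_i(N)\triangleq\frac{\ell(\vartheta_i(N))}{\delta}\quad(i=1,2)\;.
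\end{equation*}
It\^o's formula, applied with the posterior at $\theta$ as prior \cite[Eqs.~(3.10) and (3.13)]{EAM}, gives
\begin{equation}\label{eq:ito}
\E\Big(\ell(\theta+re_i)-\ell(\theta)-\int_0^rQ_i(\theta+se_i)\,ds\Big)^2\leq2r\;.
\end{equation}
Indeed, the expression in parentheses is the integral of $\sqrt2\,m_i$ against the innovation Brownian motion.

Write $W\preceq W'$ if $\E(W-W')_+\leq C\delta^{-1/4}$, where the expectation includes $\zeta$.
By Lemma~\ref{lem:basic}(a), the average of $\kappa_{ij}$ over an interval of length $\delta$ in the $j$-th coordinate is at most $1/(2\delta)$.
Parts (b) and (c) of that lemma, together with \eqref{eq:ito}, then show that within $\cG$
\begin{gather}
Q_i(\theta(z))\preceq Q_i(\theta(z'))\quad\text{for }z\leq z'\;,\label{eq:r1}\\
Q_i(\theta(z))\preceq g(z+e_i)-g(z)\preceq Q_i(\theta(z+e_i))\;,\label{eq:r2}\\
Q_1(\theta(z))Q_2(\theta(z))\preceq Q_0(\theta(z))\;,\qquad g_1(N)+g_2(N')\preceq g(0,N,N')\;.\label{eq:r3}
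\end{gather}
For \eqref{eq:r2} we used $Q_i(\theta(z))\preceq Q_i(\theta(z)+se_i)\preceq Q_i(\theta(z+e_i))$ for each $s\in[0,\delta]$.
For the last relation we used $Q_0\geq0$ and the identity $\ell(0,r,r')=\ell(re_1)+\ell(r'e_2)$, which follows from independence.
Relations \eqref{eq:r1} and \eqref{eq:r2} with $i=1$ also hold with $(\vartheta_1,g_1)$ in place of $(\theta,g)$.

These are at most $CK^{18}$ relations. Let $\Delta/3$ be the sum of all their defects $(W-W')_+$.
Then every relation holds for each realization with additive error $\Delta/3$, and
\begin{equation}\label{eq:Delta}
\E\Delta\leq CK^{18}\delta^{-1/4}\leq CK^{19}t^{-1/4}\leq Ct^{-1/80}\;.
\end{equation}
The function $p_i(z)\triangleq\max_{z'\leq z}Q_i(\theta(z'))$ is nondecreasing, takes values in $[0,1]$ and is within $\Delta/3$ of $Q_i(\theta(z))$. Consequently
\begin{equation}\label{eq:p}
p_i(z)-\Delta\leq g(z+e_i)-g(z)\leq p_i(z+e_i)+\Delta\;,\qquad p_1p_2\leq p_0+\Delta\;.
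\end{equation}
Let $N_*=\lfloor bK^3\rfloor$ and $\hat a\triangleq Q_1(\vartheta_1(N_*))$.
The increments of $g_1$ are at least $\hat a-\Delta$ to the right of $N_*$ and at most $\hat a+\Delta$ to its left. Hence
\begin{equation}\label{eq:support}
g_1(N)-\hat aN\geq g_1(N_*)-\hat aN_*-K^3\Delta\qquad(0\leq N\leq K^3)\;.
\end{equation}

\subsection{Ordered paths on the grid}
Put $a=\lfloor K\hat a\rfloor/K$ and $w=(0,K,K)$.
For $0\leq l<K$, define a path by $z_0^l=K^3e_0+lw$ and, for $0\leq j<K^2$,
\begin{equation*}
y_j^l\triangleq z_j^l-Ke_0\;,\qquad b_j^l\triangleq\frac{\lfloor Kp_2(y_j^l)\rfloor}{K}\;,\qquad z_{j+1}^l\triangleq y_j^l+K(0,b_j^l,a)\;.
\end{equation*}
All these points, and the points $y_j^l+w$, belong to $\cG$.
Since $p_2$ is nondecreasing, induction on $j$ gives $y_j^{l+1}\geq y_j^l+w$.
The numbers $\omega_j^l\triangleq(p_1+p_2)(y_j^l+w)-(p_1+p_2)(y_j^l)$ therefore satisfy $\sum_l\omega_j^l\leq2$.
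Choose $l$ with $\sum_j\omega^l_j\leq2K$ and drop it from the notation.

Move from $z_j$ to $y_j$ and then to $z_{j+1}$ by unit steps. By \eqref{eq:p}, with $p_1,p_2$ evaluated at $y_j$,
\begin{equation*}
g(z_{j+1})-g(z_j)\leq K\big(-p_1p_2+b_jp_1+ap_2+\omega_j+4\Delta\big)\leq K\big(ab_j+K^{-1}+\omega_j+4\Delta\big)\;.
\end{equation*}
Let $N=K\sum_jb_j\leq K^3$. The path ends at $(0,N,aK^3)+lw$, and summing over $j$ gives
\begin{equation*}
g\big((0,N,aK^3)+lw\big)-g(K^3e_0+lw)\leq aN+3K^2+4K^3\Delta\;.
\end{equation*}
By \eqref{eq:p}, removing the shift $lw$ at both ends costs at most $2K^2+4K^2\Delta$.
Using \eqref{eq:r3}, then $a\leq\hat a$ and \eqref{eq:support}, we conclude that
\begin{equation}\label{eq:pathwise}
g(K^3e_0)\geq g_1(N_*)-\hat aN_*+g_2(aK^3)-5K^2-10K^3\Delta\;.
\end{equation}

Multiply \eqref{eq:pathwise} by $\delta$ and take expectations. The partial derivatives of $\E\ell$ lie in $[0,1]$, so
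\begin{equation*}
\delta\,\E g(K^3e_0)\leq\psi_{\bU\otimes\bV}(t)+3\delta\;,\qquad\delta\,\E g_1(N_*)\geq\psi_\bU(tb)-\delta\;.
\end{equation*}
Given $\zeta$, the variable $a$ depends only on $Y_1$, which is independent of $Y_2$. Thus
\begin{equation*}
\delta\,\E g_2(aK^3)=\E\,\psi_\bV(\zeta_2+ta)\geq\E\,\psi_\bV(t\hat a)-t/K\;.
\end{equation*}
Since $\delta N_*\leq tb$, we obtain
\begin{equation*}
\psi_{\bU\otimes\bV}(t)\geq\psi_\bU(tb)+\E\big[\psi_\bV(t\hat a)-t\hat ab\big]-4\delta-6t/K-10t\,\E\Delta\;.
\end{equation*}
Together with \eqref{eq:Delta}, this proves Proposition~\ref{prop:upper}.
\hfill\IEEEQEDclosed

\section{Proof of Theorem~\ref{thm:range}: construction of the priors}\label{app:examples}
\subsection{Block codes}
Given rates $r_1,\dots,r_m\in[0,1]$, let $\sigma_1,\dots,\sigma_m$ be independent, with $\sigma_j$ uniform on $\{1,\dots,\lceil e^{tr_j/m}\rceil\}$.
The \textit{block code} with these rates is the concatenation of the standard basis vectors of indices $\sigma_1,\dots,\sigma_m$, divided by $\sqrt m$.
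Such vectors are familiar from sparse superposition coding \cite{JB}. The computation below is of the kind used for random energy models \cite{MGS,BK}.
\begin{lemma}\label{lem:codes}
Let $k\geq1$ and let $\bX_1,\dots,\bX_k$ be independent block codes with $m$ blocks and rates $r_{ij}$.
For a $k$-tuple $S$ of subsets $S_i\subseteq\{1,\dots,m\}$, put $w_S=\prod_i(|S_i|/m)$. For $t\geq1$ and $x\in[0,1]$,
\begin{equation*}
\frac{I_{\bX_1\otimes\cdots\otimes\bX_k}(tx)}{t}=\min_S\Big\{x(1-w_S)+\frac1m\sum_i\sum_{j\in S_i}r_{ij}\Big\}+\mathcal{O}(t^{-1/2})\;,
\end{equation*}
where the implied constant depends only on $k$ and $m$.
\end{lemma}
\begin{IEEEproof}
Let $\xi(\sigma)$ be the tensor with indices $\sigma=(\sigma_{ij})$, let $s=tx$, and let $\bY=\sqrt{2s}\,\xi(\sigma)+\bZ$.
Denote by $E_S$ the entropy of $(\sigma_{ij})_{i,\,j\in S_i}$. It is within $km\ln2$ of $\frac tm\sum_i\sum_{j\in S_i}r_{ij}$.
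These indices determine the restriction $\xi_S$ of $\xi(\sigma)$ to the blocks in $S_1\times\cdots\times S_k$, and $\|\xi_S\|^2=w_S$.
Revealing them gives $I(\sigma;\bY)\leq E_S+s(1-w_S)$, which is the upper bound.

For the lower bound, write $I(\sigma;\bY)=s-\E\ln\Lambda$, where $\Lambda$ is the average over $\sigma'$ of $\exp(\sqrt{2s}\,\xi(\sigma')\cdot\bY-s)$.
Group the $\sigma'$ according to the sets $S_i=\{j:\sigma'_{ij}=\sigma_{ij}\}$.
In group $S$ we have $\xi(\sigma')=\xi_S+\xi'$, where $\xi'\perp\xi(\sigma)$ and $\|\xi'\|^2=1-w_S$. The exponent equals
\begin{equation*}
sw_S+\sqrt{2s}\,\xi_S\cdot\bZ+\big[\sqrt{2s}\,\xi'\cdot\bZ-s(1-w_S)\big]\;.
\end{equation*}
The exponential of the bracket has mean one, and the group has prior mass at most $e^{-E_S}$.
Hence $\Lambda=\sum_S\exp(sw_S-E_S+\sqrt{2s}\,\xi_S\cdot\bZ)\,W_S$, with $W_S\geq0$ and $\E W_S\leq1$. By Jensen's inequality,
\begin{equation*}
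\E\ln\Lambda\leq\max_S\{sw_S-E_S\}+2^{km}\sqrt{2s}+km\ln2\;,
\end{equation*}
which gives the lower bound.
\end{IEEEproof}

\subsection{Priors with the same curves}
Replacing $h_i(p)$ by $h_i(\lceil Mp\rceil/M)$ changes $h_i$ by at most $1/M$ in $L^1$.
It therefore changes each curve by at most $1/M$, and $\cL(\mu)$ and $\cJ(\mu)$ by at most $k/M$.
After moving $v$ by at most $k/M$, we may assume that $\mu_i$ is uniform on a list $h_{i1}\leq\cdots\leq h_{iM}$.
We will use the following consequence of the chain rule: conditioning on the label of a mixture lowers the mutual information by an amount between zero and the entropy of the label.

\textit{Lower end.} Let $P_i^0$ be the law of a block code with one block and random rate $H_i\sim\mu_i$.
Given the rates, Lemma~\ref{lem:codes} yields the curves $\min(x,H_i)$ and the value $\min(1,\sum_iH_i)$.
The rates have total entropy at most $k\ln M$. As $t\to\infty$, the curves thus converge uniformly to the $c_i$, and $\cI\to\cL(\mu)$.

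\textit{Upper end.} Let $P_i^1$ be the law of the block code with the $M$ rates $h_{i1},\dots,h_{iM}$.
Lemma~\ref{lem:codes} for one factor gives the limiting curve $\frac1M\sum_j\min(x,h_{ij})=c_i(x)$.
For $k$ factors and $x=1$, it gives the minimum defining $\cJ(\mu)$, restricted to $q\in\{0,1/M,\dots,1\}^k$.
On each cell of this grid the objective is affine in each coordinate, so the restriction does not change the minimum. Hence $\cI\to\cJ(\mu)$.

\textit{Intermediate values.} Place $P_i^0$ and $P_i^1$ in a common space, and draw the $\bX_i$ independently from $(1-p)P_i^0+pP_i^1$.
The curves converge to the $c_i$ uniformly in $p\in[0,1]$.
For fixed $t$ the supports are finite, so $\cI$ is continuous in $p$.
By the intermediate value theorem, there is $p=p(t)$ for which $\cI\to v$.

\subsection{Reducing the dimension}
Each prior above is supported on at most $2^{M+1}e^t$ unit vectors.
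Let $\varepsilon'\in(0,1)$ and $d_i\geq C(t+M)/\varepsilon'^2$.
The Johnson--Lindenstrauss lemma \cite{JL}, followed by normalization, maps these vectors to unit vectors of $\R^{d_i}$ and changes every inner product by at most $\varepsilon'$.
Inner products of the tensors then change by at most $k\varepsilon'$.

Suppose that two unit-vector encodings $\xi_1,\xi_2$ of the same signal have inner products that differ by at most $\eta$.
Write $Q_i$ as the posterior mean of the inner product of two independent posterior samples. This shows that $|Q_1-Q_2|\leq\eta$.
By \eqref{eq:deriv}, $|\frac{d}{ds}G(0,r-s,s)|\leq\eta$, and so $|I_{\xi_1}(r)-I_{\xi_2}(r)|\leq\eta r$.
The reduction therefore changes each curve by at most $\varepsilon'$, and $\cI$ by at most $k\varepsilon'$.
Choosing $M$ large, $\varepsilon'$ small and then $D$ large proves Theorem~\ref{thm:range}.
\hfill\IEEEQEDclosed

\subsection{A gap at every value of the hyperparameters}
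In the proportional regime, let $\bX_2$ be uniform. Let $\bX_1$ be uniform or equal to a fixed vector, each with probability $1/2$.
Put $\beta_1=\lambda\rho_u\rho_v\alpha_v$ and $\beta_2=\lambda\rho_u\rho_v\alpha_u$.
By \cite[Lemma 1]{LMB}, a uniform $i$-th factor has the limiting curve $\ln(1+\beta_ix)/\beta_i$. In the limit, $R_2'(b)=\min\{1,b/(\beta_2(1-b))\}$. Let
\begin{equation*}
f_0(b)\triangleq b-R_2(b)\;,\qquad f_1(b)\triangleq f_0(b)-\ln(1+\beta_1b)/\beta_1\;.
\end{equation*}
Condition on the label and use \cite[Theorem 1]{LMB}, which states that $\cI-\cJ\to0$ for two uniform factors. With \eqref{eq:dual}, this gives
\begin{equation*}
1-\cI\to\tfrac12\max f_0+\tfrac12\max f_1\;,\qquad1-\cJ\to\tfrac12\max(f_0+f_1)\;,
\end{equation*}
where the maxima are over $[0,1]$.
Every maximizer $b$ of $f_0$ has $b>0$ and $f_0'(b)=0$, hence $f_1'(b)<0$.
The two functions have no common maximizer, so $\lim(\cJ-\cI)>0$.

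\section{Proof of Theorem~\ref{thm:constants}: the sharp constants}\label{app:constants}
We omit the argument $\mu$ throughout.

\subsection{Matrices}
Taking $q=(1,1)$ in \eqref{eq:LJ} gives $\cJ\leq\E H_1+\E H_2$, and taking $q=0$ gives $\cJ\leq1$.
Since $(1-H_1-H_2)_+\leq(1-H_1)(1-H_2)$, independence and the arithmetic-geometric mean inequality yield
\begin{equation*}
1-\cL\leq(1-\E H_1)(1-\E H_2)\leq(1-\cJ/2)^2\;.
\end{equation*}
This proves the inequalities in (a).

For equality, let $H_1$ be Bernoulli with mean $j/2$ and let $H_2=j/2$.
Then $\cL=j/2+(1-j/2)j/2=j-j^2/4$.
The objective in \eqref{eq:LJ} is $1-q_1q_2+(q_1-1+j/2)_++jq_2/2$, which is affine in $q_2$.
Its minimum over $q_1$ is $1$ at $q_2=0$ and $j$ at $q_2=1$. Hence $\cJ=j$.

\subsection{Tensors: comparison with a Poisson sum}
Put $s=1-\cJ\in[0,1]$. By the definition of $\cJ$,
\begin{equation}\label{eq:constraint}
\sum_iR_i(q_i)\geq\Big(\prod_iq_i-s\Big)_+\qquad\text{for all }q\in[0,1]^k\;.
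\end{equation}
Let $D_s$ be the sum of the points of a Poisson process of intensity $\nu_s(dy)=\mathbf{1}_{(s,1)}(y)\,dy/y$.
The next lemma consists of two comparisons in the increasing concave order; see \cite{MS} for background on this order.
\begin{lemma}\label{lem:poisson}
We have $\E(1-\sum_iH_i)_+\leq\E(1-D_s)_+$.
\end{lemma}
\begin{IEEEproof}
Let $\Pi_1,\dots,\Pi_k$ be independent Poisson processes of intensity $dp/p$ on $(0,1)$, and set $\widehat H_i\triangleq\sum_{p\in\Pi_i}p\,h_i(p)$.
For $q\in(0,1]$, the event that $\Pi_i$ has no point in $(q,1)$ has probability $q$. Given this event, $\widehat H_i$ has mean $R_i(q)$. Therefore
\begin{equation*}
\E(x-\widehat H_i)_+\geq q\,(x-R_i(q))\geq qx-R_i(q)\;.
\end{equation*}
By \eqref{eq:dual}, $\E(x-H_i)_+\leq\E(x-\widehat H_i)_+$ for all real $x$. Replacing one variable at a time gives
\begin{equation}\label{eq:step1}
\E\Big(1-\sum_iH_i\Big)_+\leq\E\Big(1-\sum_i\widehat H_i\Big)_+\;.
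\end{equation}

The variable $\sum_i\widehat H_i$ is the sum of the points of a Poisson process on $(0,1]$. Its intensity $\nu$ is the sum of the images of $dp/p$ under the nondecreasing maps $p\mapsto ph_i(p)$, with the value zero discarded. In particular $\int y\,\nu(dy)\leq k$.
For $x>0$, let $q_i=\sup\{p\leq1:ph_i(p)\leq x\}>0$ and $\bar q=\prod_iq_i$. By \eqref{eq:constraint},
\begin{equation}\label{eq:levy}
\int\min(x,y)\,\nu(dy)=\sum_i\Big(R_i(q_i)+x\ln\frac1{q_i}\Big)\geq(\bar q-s)_++x\ln\frac1{\bar q}\geq\int\min(x,y)\,\nu_s(dy)\;.
\end{equation}
For the last inequality, bound $\min(x,y)$ by $y$ when $y\leq\bar q$ and by $x$ when $y>\bar q$.

Let $W_u$, for $u\in[0,1]$, be the sum of the points of a Poisson process of intensity $u\nu+(1-u)\nu_s$.
Both measures have a finite first moment. Dynkin's formula for the two corresponding subordinators gives, for Lipschitz $\varphi$,
\begin{equation*}
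\frac{d}{du}\E\varphi(W_u)=\E\int\big[\varphi(W_u+y)-\varphi(W_u)\big]\,(\nu-\nu_s)(dy)\;.
\end{equation*}
For $\varphi(w)=(1-w)_+$, the bracket is $-\min(y,(1-W_u)_+)$. The derivative is then nonpositive by \eqref{eq:levy}.
Thus $\E(1-\sum_i\widehat H_i)_+\leq\E(1-D_s)_+$, and \eqref{eq:step1} completes the proof.
\end{IEEEproof}

\subsection{Tensors: the Dickman constant}
The variable $D_0$ has the Dickman distribution. Its density is $e^{-\gamma}$ times the Dickman function, and so is at most $e^{-\gamma}$ \cite[Chapter 4]{ABT}. We claim that
\begin{equation}\label{eq:chord}
\E(1-D_s)_+\leq s+(1-s)\frac{e^{-\gamma}}{2}\qquad(0\leq s\leq1)\;.
\end{equation}
Suppose first that $s\leq1/2$. Since $D_0$ is distributed as $D_s$ plus an independent variable of mean $s$, Jensen's inequality gives
\begin{equation*}
\E(1-D_s)_+\leq\E(1+s-D_0)_+\leq\frac{e^{-\gamma}(1+s)^2}{2}=(1-s)\frac{e^{-\gamma}}{2}+s\,\frac{e^{-\gamma}(3+s)}{2}\;.
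\end{equation*}
The last fraction is at most $7e^{-\gamma}/4<0.99$, which proves \eqref{eq:chord} in this case.
If $s\geq1/2$, any two points of the process have sum greater than one. Hence
\begin{equation*}
\E(1-D_s)_+=s+s\int_s^1\frac{1-y}{y}\,dy\leq s+\frac{(1-s)^2}{2}\leq s+\frac{1-s}{4}\;,
\end{equation*}
and \eqref{eq:chord} follows because $e^{-\gamma}>1/2$.
Lemma~\ref{lem:poisson} and \eqref{eq:chord} give $\cL\geq(1-s)(1-e^{-\gamma}/2)$, which is the inequality in (b).

For sharpness, take $h_i(p)=p^{k-1}$ for all $i$.
Then $\sum_iR_i(q_i)=\frac1k\sum_iq_i^k\geq\prod_iq_i$, so $\cJ=1$.
Each $H_i$ has density $\beta y^{\beta-1}$ on $(0,1)$, with $\beta=1/(k-1)$. Dirichlet's integral gives
\begin{equation*}
1-\cL=\frac{\beta^k\,\Gamma(\beta)^k}{\Gamma(k\beta+2)}=\frac{\Gamma(1+\beta)^k}{\Gamma(3+\beta)}\;.
\end{equation*}
Since $\ln\Gamma(1+\beta)=-\gamma\beta+\mathcal{O}(\beta^2)$ and $k\beta\to1$, this tends to $e^{-\gamma}/2$ as $k\to\infty$.
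\hfill\IEEEQEDclosed

\end{document}
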